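# The Size of Count-Based Finite Approximations of Bayes-Adaptive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-Adaptive POMDP can be made finite by projecting its Dirichlet counts onto a finite set after every update. We study how small this set can be, allowing any deterministic finite-state update that keeps impossible outcomes impossible. Let $H=1/(1-\gamma)$, and let $d$ be the number of free parameters. For a fixed normalized error in the values of all plans, $H^d$ states suffice up to logarithmic factors. The exponent is optimal whenever the domain is connected and the physical state is revealed by the observations or shown to the plans. In that case a model with $o(H^d)$ states is asymptotically no more accurate than assigning the same value to every policy. We also determine the dependence on the error $\epsilon$ for fixed $\gamma$, with the physical state hidden. If there are at least two observations and the reward depends on the action, the smallest approximation valid at every hyperstate has size $\Theta(\epsilon^{-\kappa})$. Each unknown distribution with $m\ge2$ outcomes contributes $m^2/(m+1)$ to $\kappa$.

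**Keywords:** Bayesian reinforcement learning, partially observable Markov decision processes, state aggregation, lower bounds

## 1. Introduction

An agent that does not know its environment must weigh what an action earns against what it teaches. Model-based Bayesian reinforcement learning turns this into a planning problem by adding the agent's knowledge to the state (Duff, 2002). In a discrete domain that knowledge is a table of Dirichlet counts. The counts grow without bound, so the planning problem is infinite even when the domain is small.

Ross, Pineau, Chaib-draa and Kreitmann (2011) developed this approach for partially observable domains, in a model called the Bayes-Adaptive POMDP (BAPOMDP). Their main theoretical result is that the model can be made finite. They cap the counts, project back under the cap after each increment, and show that the value of every conditional plan is nearly preserved. For normalized error $\epsilon$ and horizon $H=1/(1-\gamma)$, each unknown distribution with $m$ outcomes multiplies the size of their model by about $(H^3/\epsilon)^m$.

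This paper asks how much a better projection could save. There are two reasons to hope for a large saving. In $H$ steps one can estimate a probability only to within about $H^{-1/2}$, which suggests $H^{(m-1)/2}$ states per distribution. Also, a distribution has $m-1$ free coordinates, which suggests $\epsilon^{-(m-1)}$ states. Both guesses turn out to be too optimistic:

| Factor per distribution with $m\ge2$ outcomes | Ross et al. | Achievable | Necessary |
|---|---|---|---|
| Fixed $\epsilon$, $H\to\infty$ | $H^{3m}$ | $H^{m-1}\,\mathrm{polylog}\,H$ | $H^{m-1}$ |
| Fixed $H$, $\epsilon\to0$ | $\epsilon^{-m}$ | $\epsilon^{-m^2/(m+1)}$ | $\epsilon^{-m^2/(m+1)}$ |

The upper bounds hold for every BAPOMDP. The first lower bound is for deterministic count updates in connected domains whose physical state is revealed to the plan. It holds for each fixed prior, at every error level below the trivial one. The second is for approximations that serve all hyperstates. It allows a hidden physical state, and needs only two observations and a reward that depends on the action.

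Section 2 recalls the BAPOMDP, and Section 3 defines the approximations we consider. Sections 4 and 5 treat the horizon and the accuracy. Section 6 discusses earlier work, and Section 7 states what remains open. All proofs are in Appendix A.

## 2. Background and Notation

### 2.1 Bayes-Adaptive POMDPs

Let $S$, $A$ and $Z$ be finite sets of states, actions and observations. The rewards satisfy $|R(s,a)|\le1$, and $\gamma\in(0,1)$. A *row* $r$ is one of the transition distributions $T^{sa\cdot}$ or observation distributions $O^{s'a\cdot}$.

A *hyperstate* is a pair $(s,c)$, where $c$ gives each row a vector $c_r$ of nonnegative integer counts, with total $N_r>0$ and mean $\mu_r=c_r/N_r$. Under action $a$, the next state $s'$ is drawn from the mean of transition row $(s,a)$. The observation is then drawn from the mean of observation row $(s',a)$, and the two corresponding counts increase by one.

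Each row is thus a Pólya urn. Equivalently, one can draw $\theta_r\sim\mathrm{Dirichlet}(c_r)$ independently for all rows and then run the POMDP with parameters $\theta$.

For a finite-horizon conditional plan $\pi$, let $V^\pi(s,c)$ be $1-\gamma$ times its expected discounted reward. This is the normalized $\alpha$-function of the plan. An *ordinary* plan sees past actions and observations. An *informed* plan also sees the physical states.

### 2.2 Support Patterns

A *pattern* gives each row a nonempty set of $m_r$ allowed outcomes. Its dimension is
$$d=\sum_r(m_r-1).$$
Counts *lie in* a pattern if they vanish on all other outcomes. The *support* of $c$ is the pattern of its positive entries. The *full* pattern allows everything, and has $d=|S||A|(|S|+|Z|-2)$.

A pattern is *connected* if, from every state, every row can be drawn after finitely many allowed steps. It is *revealing* if each triple $(s,a,z)$ is compatible with at most one next state. Two connected, revealing examples are:

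- the Bayes-Adaptive MDP, where $z=s'$ and all transitions are unknown, with $d=|S||A|(|S|-1)$;
- deterministic motion around a cycle with an unknown sensor, with $d=|S||A|(|Z|-1)$.

## 3. Count Automata

The following definition keeps the form of the construction of Ross et al., but frees the choice of the finite set and of the projection.

**Definition 1** *A count automaton consists of a finite set $\mathcal Q$, a start map $\iota$ from counts to $\mathcal Q$, transition and observation probabilities $(T_q,O_q)$ for each $q\in\mathcal Q$, and a deterministic update $(q,s,a,s',z)\mapsto q'$. When started at $\iota(c)$, it must never produce an outcome whose count in $c$ is zero. Its size is $K=|\mathcal Q|$.*

With the rewards $R(s,a)$, a count automaton defines a finite POMDP on $S\times\mathcal Q$, whose normalized values we denote by $\tilde V^\pi$.

**Definition 2** *The error at $(s,c)$ is*
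$$\mathrm{err}(s,c)=\sup_\pi\big|V^\pi(s,c)-\tilde V^\pi(s,\iota(c))\big|,$$
*where $\pi$ ranges over ordinary plans. The spread is $\Delta(s,c)=\sup_\pi V^\pi(s,c)-\inf_\pi V^\pi(s,c)$, taken over ordinary infinite-horizon policies. We write $\mathrm{err}^+$ and $\Delta^+$ for the informed versions.*

By averaging and taking limits, the error also bounds the discrepancy for randomized and infinite-horizon policies. Clearly $\mathrm{err}\le\mathrm{err}^+$. If the support of $c$ is revealing, the physical state can be computed from the observations in both models. In that case $\mathrm{err}=\mathrm{err}^+$ and $\Delta=\Delta^+$.

The finite model of Ross et al., with the rounding projection of their Definition 3, is a count automaton. Their Theorem 5 gives $\mathrm{err}\le\epsilon$ everywhere, with a cap of order $H^3/\epsilon$ as $\gamma\to1$. Their proof bounds each successor pair $(s',z)$ separately, so it also gives $\mathrm{err}^+\le\epsilon$.

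## 4. Dependence on the Horizon

### 4.1 A Smaller Finite Model

Storing $m$ counts of order $H$ takes $H^m$ states. One factor of $H$ can be saved, because the total of a row acts only as a step size and need not be known precisely. We store the mean on a fine grid and the total in an approximate counter. Both need random rounding. The random bits come from the order of the outcomes, which carries no information about the model.

**Theorem 1** *There is an absolute constant $C$ with the following property. For every BAPOMDP, every pattern of dimension $d\ge1$ and every $\epsilon\in(0,1)$, some count automaton of size*
$$K\le\left[CH\Big(\frac d\epsilon\ln\frac{2dH}{\epsilon}\Big)^{14}\right]^d$$
*has $\mathrm{err}^+(s,c)\le\epsilon$ for all $s$ and all $c$ lying in the pattern.*

**Proof** See Appendix A.1. ■

### 4.2 A Matching Lower Bound

Assigning every policy the midpoint of the range of values gives error $\Delta/2$. Below $H^d$ states, a count automaton does no better, even if it is designed for a single prior.

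**Theorem 2** *Fix $S,A,Z,R$ and a hyperstate $(s_0,c)$ whose support is connected and has dimension $d\ge1$. Let $\gamma\to1$ along a sequence, and for each $\gamma$ take a count automaton of size $K=o(H^d)$. Then*
$$\mathrm{err}^+(s_0,c)\ge\tfrac12\Delta^+(s_0,c)-o(1).$$
*If the support is also revealing, the same holds for $\mathrm{err}$ and $\Delta$.*

**Proof** See Appendix A.2. ■

The bound is a product of two factors $H^{d/2}$. The first counts the regions of diameter $H^{-1/2}$ in parameter space. The second is the number of states needed *inside* a typical region to add up new evidence without losing it to rounding. An automaton with too few states makes a detectable error at each of many time scales. Together these errors let a plan tell, with probability tending to one, which model it is running in.

**Corollary 1** *Let $|A|\ge2$, let one action pay $1$ and the others $0$, and fix $\epsilon\in(0,\frac12)$. Fix a connected pattern of dimension $d\ge1$. As $H\to\infty$, the smallest count automaton with $\mathrm{err}^+\le\epsilon$ throughout the pattern has size $\Omega(H^d)$ and $O(H^d\ln^{14d}H)$. For a revealing pattern the same holds with $\mathrm{err}$.*

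**Proof** The spread is $1$. If $K/H^d$ tended to zero along a sequence, Theorem 2 would give error at least $\frac12-o(1)$. The upper bound is Theorem 1. ■

## 5. Dependence on the Accuracy

We now fix $\gamma$ and return to the exact setting of Ross et al.: the full pattern, ordinary plans and a hidden physical state. Put
$$\kappa=\sum_{r:\,m_r\ge2}\frac{m_r^2}{m_r+1}.$$

**Theorem 3** *Fix a BAPOMDP, including $\gamma$, and let $\epsilon\to0$.*

*(a) There is a set of $O(\epsilon^{-\kappa})$ count tables, and a projection onto it, such that projecting initially and after each increment gives $\mathrm{err}^+\le\epsilon$ at every hyperstate.*

*(b) Suppose that $|Z|\ge2$ and that some state has two actions with different rewards. Then there are $\Omega(\epsilon^{-\kappa})$ hyperstates with a common physical state, any two of which give some ordinary plan values more than $2\epsilon$ apart.*

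**Proof** See Appendix A.3. ■

An approximation with error $\epsilon$ must send the hyperstates in (b) to distinct states. So $\kappa$ is the best possible exponent in Theorems 4 and 5 of Ross et al. This holds for any finite POMDP, provided each hyperstate is mapped to one of its states.

To see where $\kappa$ comes from, note that values depend on a row through its mean and through $1/N$. Count vectors with small totals are far apart in these coordinates, so almost none can be merged. Merging becomes effective near $N=\epsilon^{-m/(m+1)}$, and about $N^m$ vectors lie below that point.

For example, take $|S|=|Z|=2$ and $|A|=3$, as in the Tiger domain, with every row unknown. Theorem 3 replaces $\epsilon^{-24}$ by the optimal $\epsilon^{-16}$. Theorem 1 replaces $H^{72}$ by $H^{12}$, up to logarithms.

## 6. Related Work

Several methods make Bayesian planning finite. Kolter and Ng (2009) stop updating counts once they are large. Arumugam and Singh (2022) project posteriors over a finite model class onto a cover of the simplex. Wang et al. (2012) sample finitely many models and make the choice among them a hidden variable. These works give upper bounds. The last construction starts from a distribution over hidden models, so it is not a count automaton. Kutay et al. (2026) bound the performance of finite-memory controllers in a given finite POMDP, which is a different question from approximating the model.

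The closest results to Section 4 come from estimation with finite memory. For one coin, Leighton and Rivest (1986) showed that the best long-run squared error with $K$ states is $\Theta(1/K)$, and Berg et al. (2021) attained this deterministically. This suggests the order $H$ when $d=1$. Those results allow unlimited samples, whereas we must follow the Bayesian prediction from the first sample, in all $d$ coordinates at once. Hayashi and Tan (2018) showed that $n^{d/2+o(1)}$ states are necessary and sufficient for an approximate sufficient statistic computed after all $n$ samples are seen. Theorem 2 gives twice that exponent for online count updates. Wu et al. (2026) find a different gap between working and terminal memory, in high-dimensional mean estimation.

Our Lemma 3 is related to the coin problem, for which Braverman et al. (2020, 2021) proved polynomial lower bounds on the width of branching programs. The second of these papers also follows the performance of nodes from layer to layer. We need the sharp exponent for vector sums, while counting only a chosen set of nodes. Our integration over slopes is modeled on the Alexandrov–Bakelman–Pucci maximum principle (see Caffarelli and Cabré, 1995).

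Several other ingredients are borrowed. Theorem 1 uses the extractor of von Neumann (1951) and a floating-point approximate counter (Morris, 1978; Csűrös, 2010). Leighton and Rivest already derandomized an estimator with bits extracted from its input. Lemma 1 contains standard Hellinger estimates (see Jacod and Shiryaev, 2003). Lemma 5 isolates observation matrices as in spectral methods for hidden Markov models (Mossel and Roch, 2006).

## 7. Conclusion

We have found the optimal accuracy exponent for projecting BAPOMDP hyperstates, under the mild conditions of Theorem 3(b). We have also found the optimal horizon exponent for count automata in connected domains whose state is revealed.

Several limitations remain. Theorems 1 and 2 differ by logarithmic factors, and we do not determine the size when $H$ and $1/\epsilon$ grow together. For ordinary plans on the full pattern with $|S|\ge2$, we only bracket the horizon exponent. With the rewards of Corollary 1, it is at least $|S||A|(|Z|-1)$, by the second example of Section 2.2, and at most $|S||A|(|S|+|Z|-2)$. Finally, our lower bounds concern the values of all plans, as does Theorem 5 of Ross et al. They do not exclude a smaller model whose only purpose is to yield one good policy.

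## Appendix A. Theorems and Proofs

We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. For distributions $p,\tilde p$, let $h^2(p,\tilde p)=1-\sum_x\sqrt{p(x)\tilde p(x)}$, so that $\mathrm{TV}\le\sqrt2\,h$.

**Lemma 1** *Let $P,\tilde P$ be laws of $n$ symbols from a countable alphabet, given by conditional kernels. Let $h_k$ be the distance $h$ between their kernels for the $k$th symbol given the past, and let $G=\sum_kh_k^2$.*

*(a) For $\eta\in(0,1)$, $\mathrm{TV}(P,\tilde P)\le P(G>\eta)+\sqrt{2\eta}$.*

*(b) For $M>0$, some event $\mathcal E$ has $\tilde P(\mathcal E)\le e^{-M}$ and $P(\mathcal E^c)\le P(G\le M)+e^{-M/2}$.*

**Proof** (a) Let $P'$ use the kernel of $P$ at step $k$ if $h_1^2+\dots+h_k^2\le\eta$, and that of $\tilde P$ otherwise. Then $\mathrm{TV}(P,P')\le P(G>\eta)$. Normalize the geometric means of the kernels of $P'$ and $\tilde P$. This expresses $\sum\sqrt{P'\tilde P}$ as an average of products $\prod(1-h_k^2)$, taken over the steps before the switch. Each product is at least $1-\eta$, so $\mathrm{TV}(P',\tilde P)\le\sqrt{2\eta}$.

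(b) Since $(1-h^2)e^{h^2}\le1$, successive conditioning gives $\mathbb E_P[(\tilde P/P)^{1/2}e^G]\le1$. Take $\mathcal E=\{\tilde P\le e^{-M}P\}$ and apply Markov's inequality. ■

### A.1 The Upper Bound in the Horizon

**Lemma 2** *For $n\ge2$ and $\epsilon\in(0,\frac14]$, there is an automaton with $O\big(n(\epsilon^{-1}\ln(n/\epsilon))^{13}\big)$ states, each carrying a probability for the next bit and updated deterministically by that bit, with the following property. For every two-color Pólya urn with integer counts, some start state reproduces the law of the first $n$ draws within total variation $\epsilon$, and never produces a color whose count is zero.*

**Proof** It suffices to obtain distance $O(\epsilon)$. All implied constants are absolute. Set
$$W=\lceil2n/\epsilon\rceil,\qquad \ell=\lceil C_0\ln(n/\epsilon)\rceil,\qquad\eta=(\epsilon/\ell)^2.$$
Let $M$ be the least power of two with $M\ge(\ell/\epsilon)^5$, and let $\delta$ be the largest power of two with $\delta\le\eta/(4W)$. For a large constant $C_0$ we have $\log_2(1/\delta)\le\ell$, $1+\ln(n+1)\le\ell$ and $2ne^{-\ell}\le\epsilon$.

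Consider an urn with total $N$ and fraction $\mu$ of ones. Its fraction $\mu_t$ after $t$ draws is a martingale, and
$$\mathbb E(\mu_{t+1}-\mu_t)^2\le\frac{\mu(1-\mu)}{(N+t+1)^2}.\tag{1}$$

*Large totals.* If the initial total is at least $n/\epsilon$, always predict $\mu$ rounded to a multiple of $1/W$. This is exact for $\mu\in\{0,1\}$. Otherwise, by (1), the relative entropy of the urn with respect to independent $\mu$-coins is at most
$$\sum_{t<n}\frac{\mathbb E(\mu_t-\mu)^2}{\mu(1-\mu)}\le\epsilon^2.$$
Pinsker's inequality and the rounding give distance $O(\epsilon)$.

*Small counts.* In the remaining case the total is at most $W$ during the first $n$ draws. Store both counts exactly while the smaller is below $200\ell M$. This takes $O(\ell MW)$ states and causes no error. Here and below, an update that would leave the stored range, or that cannot be computed, leaves the state unchanged.

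It remains to simulate $n$ draws from the moment both counts reach $200\ell M$. Restart time there. After possibly swapping colors, we have $N\le W$, $\mu\le\frac12$ and $N\mu\ge200\ell M$.

*Blocks.* Let $B$ be the least power of two with $B\mu\ge100\ell$, so that $B\mu<200\ell$. Divide the draws into blocks of length $B$, indexed by $0\le k\le n/B$. Put $\tau_k=N/B+k$ and $u_k=1/\tau_{k+1}$. Then $\tau_0\ge M$, $B\le N$ and $\tau_{k+1}\le3W/B\le W$. If block $k$ contains $y_k$ ones, the fractions $\bar\mu_k=\mu_{kB}$ satisfy
$$\bar\mu_{k+1}=\bar\mu_k+u_k\zeta_k,\qquad\zeta_k=y_k/B-\bar\mu_k.$$

Split block $k$ into consecutive pairs and record the first bit of each unequal pair. Let $U_k\in[0,1]$ have these bits as its leading binary digits, followed by auxiliary fair bits. By exchangeability, $U_k$ is uniform given $y_k$ and everything before the block.

*The update.* We maintain estimates $\hat\tau_k$ of $\tau_k$ and $x_k$ of $\bar\mu_k$, and predict $x_k$ throughout block $k$. The value $\hat\tau_k$ has the form $j2^i$ with integers $M\le j<2M$ and $i\ge0$. The value $x_k$ is a multiple of $\delta$. Both are initialized by rounding down.

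Let $g_k$ be $1/(\hat\tau_k+1)$ rounded down to a multiple of $\delta$. At the end of the block:

1. Compute $x_k^*=x_k+g_k(y_k/B-x_k)$. Round it to a multiple $x_{k+1}$ of $\delta$, upward if $U_k$ is below the fractional part of $x_k^*/\delta$ and downward otherwise.
2. If $\hat\tau_k=j2^i$ and $U_k<2^{-i}$, increase $\hat\tau_k$ by $2^i$.

*Counting states.* Let $J=1000\ell$. The automaton carries out this update as long as $y_k\le J$, $\hat\tau_k\le2W$, and each block contains at least $\ell$ unequal pairs. Then $0\le x_k\le J/B$. Given $B$, the value $x_k$ and the position in the block together take at most $2J/\delta$ values.

The update compares $U_k$ with thresholds from a list of at most $J+2$: one for each possible $y_k$, and one for the counter. The list is determined at the start of the block, and all its members are multiples of $\delta$. The automaton reads digits of $U_k$ only while the dyadic interval they define has a threshold in its interior. It therefore needs at most $\ell$ digits, and stores one of at most $1+2\ell(J+2)$ prefixes.

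It also stores $B$ ($O(\ell)$ values), $\hat\tau_k$ ($O(M\ell)$ values), the number of ones so far in the block, the previous bit, and the color swap. The total is $O(\ell^6M/\delta)=O(n(\ell/\epsilon)^{13})$ states.

*Failure events.* By (1) and Doob's inequality, $\mu_t\in[\mu/2,3\mu/2]$ for all $t$, except with probability $4/(N\mu)\le\epsilon$. The limit $\theta$ of $\mu_t$ then lies in the same interval. Given such a $\theta$, the number of ones in a block is binomial with mean at most $300\ell$. The number of unequal pairs is binomial with mean $B\theta(1-\theta)\ge12\ell$. By Chernoff's bound, the probability that some block has more than $J$ ones or fewer than $\ell$ unequal pairs is at most $2ne^{-\ell}\le\epsilon$.

The process $D_k=\hat\tau_k-\hat\tau_0-k$ is a martingale with $\mathbb E(D_k-D_{k-1})^2\le\mathbb E\hat\tau_{k-1}/M\le\tau_k/M$. The Hájek–Rényi inequality for martingales (Chow, 1960) gives
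$$\Pr\Big(\max_k\frac{|D_k|}{\tau_k}>\eta\Big)\le\frac1{\eta^2}\sum_k\frac{\mathbb E(D_k-D_{k-1})^2}{\tau_k^2}\le\frac{\ell}{M\eta^2}\le\epsilon.$$
Let $I_k$ indicate that $|\hat\tau_j-\tau_j|\le2\eta\tau_j$ for all $j\le k$. The initial error is at most $\tau_0/M\le\eta\tau_0$. Hence, outside an event of probability $O(\epsilon)$, all $I_k$ equal one and the automaton performs the update exactly.

*Accuracy.* Let $e_k=x_k-\bar\mu_k$ in the update without range restrictions. Then
$$e_{k+1}=(1-g_k)e_k+(g_k-u_k)\zeta_k+(x_{k+1}-x_k^*).$$
The last two terms have mean zero given the past. The rounding term is at most $\delta$ in absolute value. The beta-binomial variance formula and $B\le N$ give $\mathbb E\zeta_k^2\le2\mu/B$.

When $I_k=1$, we have $|g_k-u_k|\le4\eta u_k\le u_k/4$, and so $(1-g_k)^2\le1-u_k=\tau_k/\tau_{k+1}$. Thus $w_k=\mathbb E[I_k\tau_ke_k^2]$ satisfies $w_0\le\tau_0\delta^2$ and
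$$w_{k+1}\le w_k+\frac{64\eta^2\mu}{B\tau_{k+1}}+2\delta^2\tau_{k+1}.$$
Summing, and using $\delta W\le\eta$ and $1/B\le\mu$, gives $w_k=O(\eta^2\ell\mu/B)$.

For $t$ in block $k$, (1) gives $\mathbb E(\mu_t-\bar\mu_k)^2\le\mu/(B\tau_k^2)$. Therefore
$$\mathbb E\sum_kI_k\sum_{t\text{ in block }k}\frac{(\mu_t-x_k)^2}{\mu}\le\sum_k\Big(\frac{2Bw_k}{\mu\tau_k}+\frac2{\tau_k^2}\Big)=O\Big(\eta^2\ell^2+\frac1M\Big)=O(\epsilon^3).$$
When $\mu_t\in[\mu/2,3\mu/2]$, the two predictions satisfy
$$h^2\le\frac{(\mu_t-x_k)^2}{2\mu_t(1-\mu_t)}\le\frac{4(\mu_t-x_k)^2}{\mu}.$$
Markov's inequality now gives $P(G>\epsilon^2)=O(\epsilon)$, and Lemma 1(a) completes the proof. ■

**Proof of Theorem 1** A row with counts $c_1,\dots,c_m$ is equivalent to $m-1$ two-color urns, the $i$th holding $c_i$ ones and $c_{i+1}+\dots+c_m$ zeros. Consult them in order until one returns a one, and output its index. Output $m$ if none does. The outcome determines which urns were consulted and what they returned. An empty urn is never consulted.

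Replace each of the $d$ urns by the automaton of Lemma 2, with $n=\lceil H\ln(4/\epsilon)\rceil$ and accuracy $\epsilon/(4d)$. Their product is a count automaton of the stated size.

In either model, the output sequences of the urns can be generated independently in advance. Under any informed plan, the first $n$ steps are the same function of the first $n$ outputs of each urn. Their laws thus differ by at most $\epsilon/4$, and the values differ by at most $\epsilon/2+2\gamma^n\le\epsilon$. ■

### A.2 The Lower Bound in the Horizon

In Lemmas 3 and 4, $X_1,X_2,\dots$ are independent and identically distributed symbols from a countable alphabet. The vectors $\xi_k=\xi(X_k)\in\mathbb R^d$ satisfy, for some $\beta,\sigma>0$,
$$\mathbb E\xi_k=0,\qquad\mathbb E|\xi_k|^4\le\sigma^4,\qquad\mathbb E|\xi_k\cdot e|\ge\beta\ \text{ for all unit vectors }e.\tag{2}$$
Put $\Sigma_k=\xi_1+\dots+\xi_k$ and $\lambda=\beta^2/4$.

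A *branching program* of length $n$ has finite layers $0,\dots,n$ and starts at a root in layer $0$. Its node in layer $k$ is determined by its node in layer $k-1$ and by $X_k$. Each final node carries an output in $\mathbb R^d$.

**Lemma 3** *Consider a branching program of length $n$ whose outputs have norm at most $D$, and let $Y$ be its output. Let $\mathcal G$ be a set of non-final nodes, visited $\tau$ times in expectation. If $\Gamma=\lambda\tau-\mathbb E|Y-\Sigma_n|^2$ is positive, then*
$$|\mathcal G|\ge\frac{\Gamma^{d+1}}{(d+1)\lambda(4\beta D)^d}.$$

**Proof** Start the program at a node $v$ of layer $k$, and define
$$p_v=\mathbb E_vY,\qquad\rho_v=\mathbb E_v|Y-p_v-(\xi_{k+1}+\dots+\xi_n)|^2.$$
Let $\tau_v$ be the expected number of visits to $\mathcal G$ from $v$ onward, including $v$. Attach to $v$ the affine function
$$f_v(y)=p_v\cdot y+\lambda\tau_v-\rho_v,\qquad y\in\mathbb R^d.$$

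Let $v'$ be the random successor of a non-final node $v$, and put $L_v=\mathbb E|p_{v'}-p_v-\xi_{k+1}|^2$. Conditioning on $X_{k+1}$ gives $p_v=\mathbb Ep_{v'}$ and $\rho_v=\mathbb E\rho_{v'}+L_v$. Hence
$$f_v(y)=\mathbb Ef_{v'}(y)+\lambda\mathbf 1_{\{v\in\mathcal G\}}-L_v.\tag{3}$$

Let $b_v(y)=(f_v(y)-\max_{v'}f_{v'}(y))_+$, where the maximum is over the successors of $v$. At the root, $f_v(y)\ge\Gamma-D|y|$. At a final node, $f_v(y)\le D|y|$. Following maximizing successors from the root shows that
$$\sum_vb_v(y)\ge(\Gamma-2D|y|)_+.\tag{4}$$

By (3), $b_v\le\lambda$, and $b_v$ vanishes identically unless $v\in\mathcal G$ and $L_v<\lambda$. Fix such a node. If $b_v(y)>0$, then (3) shows that the centered variable $f_{v'}(y)-\mathbb Ef_{v'}(y)$ is at most $\lambda$. Its expected absolute value is then at most $2\lambda$. So if $b_v$ is positive at both $y$ and $y'$,
$$4\lambda\ge\mathbb E\big|(p_{v'}-p_v)\cdot(y-y')\big|\ge(\beta-\sqrt{L_v})\,|y-y'|\ge\tfrac\beta2|y-y'|.$$
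Thus $b_v$ is supported in a ball of radius $2\beta$.

Let $\omega$ be the volume of the unit ball. Integrating (4) over $\mathbb R^d$ gives
$$|\mathcal G|\,\lambda\,\omega(2\beta)^d\ge\frac{\omega\,\Gamma^{d+1}}{(d+1)(2D)^d}.\qquad■$$

**Lemma 4** *There are positive constants $\eta,L,C_1$, depending only on $d,\beta,\sigma$, such that the following holds for all $n\ge1$. Let a deterministic finite automaton read $X_1,X_2,\dots$ from any fixed state, and let $q_k$ be its state after $k$ symbols. Give each state a label $x(q)\in\mathbb R^d$. If fewer than $C_1n^{d/2}$ states satisfy $|x(q)|\le L/\sqrt n$, then*
$$\Pr\Big(\sum_{k=n}^{3n}|x(q_k)-\Sigma_k/k|^2\ge\eta\Big)\ge\eta.$$

**Proof** Let $F$ be the event that the sum is below $\eta$, and suppose that $\Pr(F)>1-\eta$. Some $n'\in[2n,3n]$ has $\mathbb E[\mathbf 1_F|x(q_{n'})-\Sigma_{n'}/n'|^2]\le\eta/n$.

Unroll the automaton into a program of length $n'$. Let $\Pi$ be the projection onto the ball of radius $D=D_0\sqrt n$, and output $Y=\Pi(n'x(q_{n'}))$. Then
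$$\mathbb E|Y-\Pi\Sigma_{n'}|^2\le9\eta n+4D_0^2\eta n,\qquad
\mathbb E|\Pi\Sigma_{n'}-\Sigma_{n'}|^2\le\frac{\mathbb E|\Sigma_{n'}|^4}{D^2}\le\frac{27\sigma^4n}{D_0^2}.$$
Choose $D_0$ large, and then $\eta\le\frac14$ small, so that $\mathbb E|Y-\Sigma_{n'}|^2\le\lambda n/4$.

Let $L^2=8(1+\sigma^2)$. Let $\mathcal G$ consist of the nodes in layers $n,\dots,2n-1$ whose labels have norm at most $L/\sqrt n$. We have
$$\sum_{k=n}^{2n-1}\mathbb E[\mathbf 1_F|x(q_k)|^2]\le2\eta+2\sigma^2,$$
so Markov's inequality gives $\tau\ge\frac34n-\frac14n=n/2$. Hence $\Gamma\ge\lambda n/4$, and Lemma 3 gives $|\mathcal G|\ge C_1n^{d/2+1}$ for a suitable $C_1$. Each state occurs at most $n$ times in $\mathcal G$, which contradicts the hypothesis. ■

**Proof of Theorem 2** Write $x\ll y$ for $x/y\to0$, and choose integers $n$ with $K^{1/d}\ll n\ll H$. Play uniformly random actions from $s_0$, and cut the sequence of triples $(a,s',z)$ into *excursions* at the returns to $s_0$.

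Let $P$ and $\tilde P$ be the laws of the first $n$ excursions in the BAPOMDP and in the finite model. In the finite model, an excursion that never ends is recorded by a special symbol, as are all later ones. Under $P$ the excursions $X_1,X_2,\dots$ are almost surely finite, and given $\theta$ they are independent and identically distributed. With $G$ as in Lemma 1, we first show that
$$P(G\le M)\to0\quad\text{for every fixed }M.\tag{5}$$

Drop one allowed outcome from each row, so that $\theta\in\mathbb R^d$. Fix a small $u>0$, and let $\Theta_u$ be the set of models whose allowed probabilities are all at least $2u$. The constants below may depend on $u$ and $c$.

*Step 1: labels.* Let $\mathcal C_r$ be the set of finite excursions that draw from row $r$. Let $\mathcal C_{r,i}$ contain those whose first such draw gives $i$. Let $\tilde P_q$ be the law of an excursion from $(s_0,q)$, and put
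$$\hat\theta_{r,i}(q)=\tilde P_q(\mathcal C_{r,i})/\tilde P_q(\mathcal C_r),$$
with $0/0=0$.

After $k$ excursions, let $q_k$ be the automaton state, $\mu_k$ the true vector of means, and $P_k$ the true law of the next excursion. A row's counts do not change before it is drawn, so $P_k(\mathcal C_{r,i})/P_k(\mathcal C_r)=\mu_{k,r,i}$. The two ratios differ by at most $2\,\mathrm{TV}(P_k,\tilde P_{q_k})/P_k(\mathcal C_r)$.

A shortest route from $s_0$ to a draw of row $r$ has at most $|S|$ steps and repeats no row. So if all allowed means are at least $u$, then $P_k(\mathcal C_r)\ge(u^2/|A|)^{|S|}$, and
$$|\hat\theta(q_k)-\mu_k|\le C_2h_{k+1}.\tag{6}$$

*Step 2: increments.* Let $\nu_r$ count the draws from row $r$ in an excursion, and let $\nu_{r,i}$ count those giving $i$. For $\theta\in\Theta_u$, define
$$\xi_{r,i}=(\nu_{r,i}-\theta_{r,i}\nu_r)/\mathbb E_\theta\nu_r.$$
Excursion lengths have geometric tails, uniformly over $\Theta_u$. Also, $\mathbb E_\theta\nu_r$ is bounded above and away from zero. This bounds the fourth moment of $\xi$.

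For a unit vector $e$, the variable $\xi\cdot e$ is a sum of martingale differences, one per draw. It has mean zero and variance
$$\sum_r\mathrm{Var}_{i\sim\theta_r}(e_{r,i})/\mathbb E_\theta\nu_r,$$
where $e$ is zero on the dropped outcomes. The variance in row $r$ is at least $4u^2|e_r|^2$, so the sum is bounded below. Hölder's inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$ now gives (2) uniformly over $\Theta_u$. Let $\eta,L,C_1$ be the constants of Lemma 4.

*Step 3: many time scales.* Fix an integer $J$, and choose
$$K^{1/d}\ll n_1\ll\dots\ll n_J\ll n.$$
Epoch $j$ consists of the $3n_j$ excursions after the first $t_j=3(n_1+\dots+n_{j-1})$. Let $\Sigma^{(j)}_k$ be the sum of its first $k$ increments.

Let $K_j(\theta)$ count the states with $|\hat\theta(q)-\theta|\le L/\sqrt{n_j}$. Then
$$\int K_j(\theta)\,d\theta=O(Kn_j^{-d/2})=o(n_j^{d/2}).$$
The prior density is bounded on $\Theta_u$. Outside a subset of prior probability $o(1)$, every $\theta\in\Theta_u$ therefore has $K_j(\theta)<C_1n_j^{d/2}$ for all $j$.

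For such a $\theta$, apply Lemma 4 with $x(q)=\hat\theta(q)-\theta$. Given $\theta$ and the earlier epochs, the event
$$\sum_{k=n_j}^{3n_j}\big|\hat\theta(q_{t_j+k})-\theta-\Sigma^{(j)}_k/k\big|^2\ge\eta\tag{7}$$
has probability at least $\eta$. The number of epochs satisfying (7) thus stochastically dominates a $\mathrm{Binomial}(J,\eta)$ variable.

*Step 4: comparison with the true counts.* We have the identity
$$\mu_{t,r,i}-\theta_{r,i}=\frac{c_{r,i}-\theta_{r,i}N_r+(\mathbb E_\theta\nu_r)\sum_{l\le t}\xi_{r,i}(X_l)}{N_r+\sum_{l\le t}\nu_r(X_l)}.$$
Fix $\theta\in\Theta_u$, and take $t=t_j+k$ with $n_j\le k\le3n_j$. By the strong law, the denominator is $(1+o(1))k\,\mathbb E_\theta\nu_r$, uniformly in $k$. The prior and the earlier epochs contribute $o(\sqrt{n_j})$ in probability to the numerator. By Doob's inequality, $\max_k|\Sigma_k^{(j)}|/\sqrt{n_j}$ is bounded in probability. Therefore
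$$\sqrt{n_j}\,\max_k\big|\mu_{t_j+k}-\theta-\Sigma^{(j)}_k/k\big|\to0\quad\text{in probability}.$$

So with probability tending to one, (6) applies at all these times, and each epoch satisfying (7) contributes at least $\eta/(4C_2^2)$ to $G$. Integrating over $\theta$ with dominated convergence gives
$$\limsup P(G\le M)\le\Pr(\theta\notin\Theta_u)+\Pr\big(\mathrm{Binomial}(J,\eta)\le4C_2^2M/\eta\big).$$
Letting $J\to\infty$ and then $u\to0$ proves (5).

*Step 5: values.* By (5) and Lemma 1(b), there are events $\mathcal E$ with $P(\mathcal E)\to1$ and $\tilde P(\mathcal E)\to0$. Choose informed policies $\pi_+,\pi_-$ whose values differ by $\Delta^+-o(1)$. Let $\pi_0$ act randomly for $n$ excursions and then run $\pi_-$ with an empty history. Let $\pi_1$ do the same, except that it runs $\pi_+$ when $\mathcal E$ has occurred.

In the finite model, the values of $\pi_1$ and $\pi_0$ differ by at most $2\tilde P(\mathcal E)=o(1)$. In the BAPOMDP they differ by
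$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\gamma^{t^*}(V_\theta^{\pi_+}-V_\theta^{\pi_-})\big].$$
Here $t^*$ is the duration of the $n$ excursions, and $V_\theta^\pi$ is the value from $s_0$ in model $\theta$.

The ratio $t^*/n$ has an almost surely finite limit and $n\ll H$, so $\gamma^{t^*}\to1$ in probability. Since $\mathbb EV_\theta^\pi=V^\pi(s_0,c)$, the difference is $\Delta^+-o(1)$. Hence $2\,\mathrm{err}^+\ge\Delta^+-o(1)$. The revealing case follows from the remark after Definition 2. ■

### A.3 The Accuracy Exponent

Let $\chi(c)$ list the pairs $(\mu_r,v_r)$, where $v_r=1/N_r$, over the rows with $m_r\ge2$. Distances between such points are taken in the maximum norm. The next lemma shows that ordinary plans can detect all these coordinates.

**Lemma 5** *Assume the hypotheses of Theorem 3(b), and fix $s_0\in S$. There are a model $\theta^0$ with positive entries, a neighborhood $\mathcal U$ of $(\theta^0,0)$ and a constant $C_3$ such that*
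$$\|\chi(c)-\chi(c')\|_\infty\le C_3\sup_\pi|V^\pi(s_0,c)-V^\pi(s_0,c')|$$
*whenever $\chi(c),\chi(c')\in\mathcal U$. The supremum is over ordinary plans.*

**Proof** Choose actions $a_+,a_-$ for which the vector $\rho=R(\cdot,a_+)-R(\cdot,a_-)$ is nonzero. Let $T^a$ be the transition matrix of action $a$, let $D_{az}=\mathrm{diag}_s(O^{saz})$, and put $M_{az}=T^aD_{az}$. For a word $w=a_1z_1\cdots a_tz_t$, define
$$f_w(\theta)=e_{s_0}^\top M_{a_1z_1}\cdots M_{a_tz_t}\rho,\qquad F_w(c)=\mathbb E_{\theta\sim\mathrm{Dirichlet}(c)}f_w(\theta).$$
Consider the plan that plays $a_1,\dots,a_t,a_-$, and the plan that changes the last action to $a_+$ after observing $z_1,\dots,z_t$. Their values differ by $(1-\gamma)\gamma^tF_w(c)$. It therefore suffices to find finitely many $F_w$ that form a smooth function of $\chi$ with injective differential at $(\theta^0,0)$.

Use free coordinates in each row. With $k=\sum_ik_i$, the Dirichlet moments of a row are
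$$\mathbb E\prod_i\theta_i^{k_i}=\frac{\prod_i\prod_{0\le j<k_i}(\mu_i+jv)}{\prod_{0\le j<k}(1+jv)}.$$
So $F_w$ is smooth in $\chi$ near $(\theta^0,0)$. Its derivatives there in $\mu_{r,i}$ and $v_r$ are $\partial_{r,i}f_w(\theta^0)$ and $\mathcal L_rf_w(\theta^0)$, where
$$\mathcal L_r=\tfrac12\sum_{i,j}\big(\theta^0_{r,i}\mathbf 1_{\{i=j\}}-\theta^0_{r,i}\theta^0_{r,j}\big)\partial_{r,i}\partial_{r,j}.$$
These are linearly independent functionals on polynomials of degree at most two. It remains to show that the second-order Taylor polynomials of the $f_w$ span all such polynomials.

Choose $\theta^0$ so that each $T^a$ is the average of the identity and the uniform transition matrix. Choose its observation probabilities positive, with the numbers $O^{saz}$ distinct across $s$ for one pair $(a,z)$. This is possible because $|Z|\ge2$.

Let $\mathcal J$ be the algebra of polynomials in $\theta-\theta^0$ modulo terms of degree three and higher. Let $\mathcal A$ be the real algebra generated by the identity and the $M_{az}$, viewed as matrices over $\mathcal J$. It is finite-dimensional. If an element of $\mathcal A$ is invertible at $\theta^0$, then it is invertible over $\mathcal J$. Its inverse is a real polynomial in it, and so lies in $\mathcal A$.

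Thus $\mathcal A$ contains $T^a=\sum_zM_{az}$ and $D_{az}=(T^a)^{-1}M_{az}$. Take the $D_{az}$ with distinct diagonal entries. Apply to it a polynomial that equals one at one of these entries and zero at the others, with vanishing first and second derivatives at all of them. This shows that each diagonal matrix unit $E_{ss}$ lies in $\mathcal A$.

Let $p(\theta)$ be the stationary distribution of $T^a$, and let $\Pi=\mathbf 1p^\top$. Then $(T^a)^k=\Pi+(T^a-\Pi)^k$. At $\theta^0$, the matrix $T^a-\Pi$ has spectral radius at most $\frac12$. So the last term tends to zero together with its first two derivatives, and $\Pi\in\mathcal A$.

It follows that $\mathcal A$ contains $\mathrm{diag}(p)=\sum_sE_{ss}\Pi E_{ss}$, then $\mathbf 1\mathbf 1^\top=\Pi\,\mathrm{diag}(p)^{-1}$, and then every matrix unit $E_{ss'}=E_{ss}\mathbf 1\mathbf 1^\top E_{s's'}$. The entries of the $T^a$ and $D_{az}$ generate $\mathcal J$, so $\mathcal A$ contains all matrices over $\mathcal J$. The Taylor polynomials of the $f_w$ therefore span $e_{s_0}^\top\mathcal A\rho=\mathcal J$. ■

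**Lemma 6** *Let $\theta^0$ be a positive distribution on $m\ge2$ outcomes, and fix a neighborhood of $(\theta^0,0)$. As $\delta\to0$, there are $\Omega(\delta^{-m^2/(m+1)})$ count vectors whose points $(\mu,1/N)$ lie in this neighborhood and are pairwise more than $\delta$ apart.*

**Proof** Let $N_0=\lfloor C_4\delta^{-m/(m+1)}\rfloor$, with $C_4>0$ small. Then $N_0\to\infty$ and $N_0\delta\to0$. Consider the count vectors with total in $[N_0,2N_0]$ and mean within a fixed small distance of $\theta^0$. There are $\Omega(N_0^m)$ of them, and for small $\delta$ all lie in the neighborhood.

Suppose that two distinct such vectors $c,c'$, with totals $N$ and $N+q\ge N$, are within distance $\delta$. Comparing reciprocal totals gives $q\le q_0:=4N_0^2\delta$. Comparing means gives
$$|c_i+qc_i/N-c_i'|\le2N_0\delta<1\quad\text{for all }i.$$
So $q\ge1$, and each $c_i$ is within $q_0/q$ of one of the points $jN/q$, $0\le j\le q$. Given $N$ and $q$, this leaves at most $(q+1)(2q_0/q+1)\le6q_0$ choices for each $c_i$.

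The number of vectors that have a close partner with a larger total is thus at most
$$(N_0+1)\,q_0\,(6q_0)^{m-1}=O(N_0^{2m+1}\delta^m)=O(C_4^{m+1}N_0^m).$$
For small $C_4$ this is at most half of all the vectors. Removing them leaves the required set. ■

**Proof of Theorem 3** (a) Keep one vector for each row with a single outcome. In a row with $m\ge2$ outcomes, group count vectors that have the same support and whose points $(\mu,v)$ lie in the same cube of a grid of side $\delta$. Project each group to one of its members.

Let $N_0=\delta^{-m/(m+1)}$. There are $O(N_0^m)$ vectors with total at most $N_0$. The others fall into $O(\delta^{-(m-1)}(1+1/(\delta N_0)))$ groups. Both quantities are $O(\delta^{-m^2/(m+1)})$, so there are $O(\delta^{-\kappa})$ projected tables.

An increment of outcome $i$ sends $(\mu,v)$ to
$$\Big(\frac{\mu+ve_i}{1+v},\ \frac v{1+v}\Big).$$
Applied to two vectors, it does not increase their difference in $v$. It increases their difference in $\mu$ by at most their difference in $v$. Each projection adds at most $\delta$ to both differences.

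After a common history of $t$ steps, the true and projected means therefore differ by at most $(t+1)^2\delta$. The two models can thus be coupled to agree for $t$ steps, except with probability $(|S|+|Z|)t^3\delta$. Hence
$$\mathrm{err}^+\le2(1-\gamma)(|S|+|Z|)\,\delta\sum_t\gamma^tt^3=O(\delta).$$
Take $\delta$ to be a small multiple of $\epsilon$.

(b) Apply Lemma 6 in each row with $m_r\ge2$, using $\delta=2C_3\epsilon$ and neighborhoods whose product lies in $\mathcal U$. Combining the rows gives $\Omega(\epsilon^{-\kappa})$ count tables whose images under $\chi$ are pairwise more than $2C_3\epsilon$ apart. By Lemma 5, any two of them are separated by more than $2\epsilon$ by some ordinary plan. ■

## References

D. Arumugam and S. Singh. Planning to the information horizon of BAMDPs via epistemic state abstraction. In *Neural Information Processing Systems (NeurIPS)*, 2022.

T. Berg, O. Ordentlich, and O. Shayevitz. Deterministic finite-memory bias estimation. In *Conference on Learning Theory (COLT)*, 2021.

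M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *Foundations of Computer Science (FOCS)*, 2020.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *Foundations of Computer Science (FOCS)*, 2021.

L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.

Y. S. Chow. A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society*, 11, 1960.

M. Csűrös. Approximate counting with a floating-point counter. In *Computing and Combinatorics (COCOON)*, 2010.

M. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. *IEEE Transactions on Information Theory*, 64, 2018.

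J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

J. Z. Kolter and A. Y. Ng. Near-Bayesian exploration in polynomial time. In *International Conference on Machine Learning (ICML)*, 2009.

E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32, 1986.

R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21, 1978.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16, 2006.

S. Ross, J. Pineau, B. Chaib-draa, and P. Kreitmann. A Bayesian approach for learning and planning in partially observable Markov decision processes. *Journal of Machine Learning Research*, 12, 2011.

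J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

Y. Wang, K. S. Won, D. Hsu, and W. S. Lee. Monte Carlo Bayesian reinforcement learning. In *International Conference on Machine Learning (ICML)*, 2012.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
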